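# Communication-Efficient Distributed PCA on I.I.D. Data without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider computing the leading eigenvector of the empirical covariance of $N$ i.i.d. points in $\mathbb R^d$ that are split evenly over $K$ machines. Let $b$ bound the squared norms, let $\lambda$ be the top population eigenvalue, put $r=b/\lambda$, and assume $N\gtrsim r\log(dN)$. For every such distribution, we show that an average of $\tilde O(\sqrt r)$ vectors per machine suffices, with any fixed success probability. No eigengap is needed, and the accuracy enters only through logarithms. Given a lower bound $\delta$ on the empirical eigengap, the cost is also $\tilde O(1+\kappa^{1/3})$, where $\kappa=b/(\delta\sqrt N)$. The bound of Huang and Pan (2020) is $\tilde O(1+\sqrt K\kappa)$. If fourth moments are bounded and $N\gtrsim r^{7/3}\log(dN)$, our bounds improve to $\tilde O(r^{1/3})$ and $\tilde O(1+\kappa^{2/7})$. The number of rounds exceeds these bounds by a factor of at most $\tilde O(K^{1/4})$. The main step is to prove that few sample eigenvalues lie close to the largest one, whatever the population spectrum.

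## 1. Introduction

Communication is usually the bottleneck when principal component analysis (PCA) is run on distributed data. If each machine holds $n=N/K$ i.i.d. points, the local covariance matrices resemble the global one, and an algorithm can exploit this. The Riemannian method CEDRE (Huang & Pan, 2020) converges linearly to the empirical solution and needs $\tilde O(b/(\delta\sqrt n))$ rounds. Preconditioned shift-and-invert (Garber et al., 2017) needs the square root of that number. In both methods, every machine exchanges $O(1)$ vectors per round.

The number of vectors can be reduced by contacting only some machines in each round. Putting the solvers of Khaled and Jin (2023) or Lin et al. (2023) inside shift-and-invert gives $\tilde O(1+\kappa^{1/2}r^{-1/4})$ vectors per machine. The Lanczos method needs $\tilde O(r)$, because only $O(r)$ eigenvalues exceed half the largest. The better of the two costs $\tilde O(1+\kappa^{2/5})$. We know of no better combination of published methods, so we take this as the baseline.

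These bounds allow for a spectrum in which many eigenvalues crowd just below the largest. We prove that an i.i.d. sample is unlikely to have such a spectrum. The sampling noise that makes the machines disagree also spreads out the top eigenvalues. Our contributions, all for bounded i.i.d. data with $N\gtrsim r\log(dN)$, are as follows.

- We bound the number of sample eigenvalues near the top for an arbitrary distribution (Theorem 2).
- We widen the window in this bound to the Tracy–Widom scale, under a fourth-moment bound and $N\gtrsim r^{7/3}\log(dN)$ (Theorem 3).
- We give an algorithm that converts such counts into the communication bounds of Table 1 (Theorems 1 and 4).

*Table 1. Costs for a fixed success probability. Logarithmic factors and additive constants are omitted.*

| Method | Average vectors per machine | Rounds |
|---|---|---|
| CEDRE | $K^{1/2}\kappa$ | same |
| Garber et al. (2017) | $K^{1/4}\kappa^{1/2}$ | same |
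| Baseline above | $\min\{\kappa^{1/2}r^{-1/4},\,r\}\le\kappa^{2/5}$ | up to $K$ times more |
| Theorem 4(a) | $\min\{\kappa^{1/2}r^{-1/4},\,r^{1/2}\}\le\kappa^{1/3}$ | $K^{1/4}$ times more |
| Theorem 4(b): bounded fourth moments, $N\gtrsim r^{7/3}$ | $\min\{\kappa^{1/2}r^{-1/4},\,r^{1/3}\}\le\kappa^{2/7}$ | $K^{1/4}$ times more |

## 2. Preliminaries

### 2.1. Problem Setting

The points $x_1,\dots,x_N\in\mathbb R^d$, $d\ge2$, are i.i.d. with $\|x_i\|^2\le b$. Let $A=\mathbb E[xx^\top]$, $\lambda=\|A\|>0$ and $r=b/\lambda\ge1$. Machine $k$ holds $n$ points with covariance $A_k$. Put
$$B_m=\frac1m\sum_{k\le m}A_k,\qquad \hat A=B_K.$$
The eigenvalues of $\hat A$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_d$, and $v$ is a leading unit eigenvector. With $\hat F(w)=-\frac12w^\top\hat Aw$, we call a unit vector $w$ *$\epsilon$-accurate* if $\hat F(w)-\hat F(v)\le\epsilon\lambda$. The number of eigenvalues within $h$ of the top is
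$$\nu(h)=\#\{i:\hat\lambda_i>\hat\lambda_1-h\}.$$

Machine 1 is the server, and it knows $b$ and $\lambda$. In one *round*, it sends a vector $u$ to some machines, and each of them returns $A_ku$. The *cost* is the total number of vectors transmitted, divided by $K$. Arithmetic is exact.

Fix a failure probability $p\in(0,\frac12]$. Throughout the paper we set
$$L=\log\frac{2dN}{p},\qquad \sigma=4\sqrt{\frac{b\lambda L}{N}},\qquad\text{and assume }N\ge2^{10}rL. \tag{1}$$
In particular, $\sigma\le\lambda/8$. The letter $C$ denotes absolute constants.

**Lemma 1.** *Let $\mathcal E$ be the event that $\|B_m-A\|\le\sigma\sqrt{K/m}$ for every $m\le K$ with $\sigma\sqrt{K/m}\le\lambda$. Then $\Pr(\mathcal E^c)\le e^{-5L}$. Moreover, $\mathbb E\|\hat A-A\|\le2\sigma$ and $\mathbb E\hat\lambda_1\le2\lambda$.*

### 2.2. Related Work

Our algorithm is assembled from known ideas. Preconditioning with a subsample goes back to Shamir et al. (2014) and Zhang and Xiao (2015). Recursive polynomial preconditioning is due to Axelsson and Vassilevski (1989), and Dereziński et al. (2024) use a multilevel scheme with sketches. The outer iteration is the preconditioned Lanczos method (Morgan & Scott, 1993; Golub & Ye, 2002). Removing a few nearby eigenvalues with polynomial factors is classical (Saad, 1980; see also Meyer et al., 2024). We do not regard the term $\kappa^{1/2}r^{-1/4}$ as new.

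The new ingredients are Theorems 2 and 3. Much more precise descriptions of the spectral edge are known for linear images of vectors with independent coordinates, under conditions on the population spectrum (Johnstone, 2001; Bao et al., 2015; Bloemendal et al., 2016). Recent preprints treat dependent coordinates under further distributional conditions (arXiv:2612.24223; arXiv:2612.21535). Our estimates are non-asymptotic and allow any population spectrum.

The proof of Theorem 2 uses the replace-one-point symmetry familiar from Stein's exchangeable pairs. The proof of Theorem 3 resamples a small fraction of the data, as in work on the noise sensitivity of eigenvectors (Bordenave et al., 2020; Wang, 2023). Its commutator step is modelled on Agmon-type localization estimates for Schrödinger operators.

## 3. Algorithm

For $s>0$, let $D(s)=(\hat\lambda_1+s)I-\hat A$. The server approximates $D(s)^{-1}$ with nested groups of machines, contacting small groups often and large groups rarely.

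**Lemma 2.** *Given $s\ge\sigma$ and a number $\theta$, the server can apply a symmetric matrix $P=P(\theta,s)$ to any vector at cost $O(1)$, in $O\big(L^C(1+K^{1/4}\sqrt{\sigma/s})\big)$ rounds. If $\mathcal E$ holds and $0\le\hat\lambda_1-\theta\le s$, then*
$$\tfrac18D(s)^{-1}\preceq P\preceq\tfrac32D(s)^{-1}.$$

**Algorithm 1.** The inputs are a window $h\in(0,\lambda]$, a degree $q$ and an accuracy $\epsilon\in(0,\frac12]$. Start from any unit vector $w_0$, and let $S=\lceil48\log(1/\epsilon)\rceil$. For $j=0,\dots,S-1$:

1. Set $\theta_j=w_j^\top\hat Aw_j$, $e_j=2\lambda(47/48)^j$, $s_j=\max\{e_j,\sigma,h\}$ and $P=P(\theta_j,s_j)$.
2. Draw $g_j\sim\mathcal N(0,I)$.
3. Compute the vectors $\big(P(\hat A-\theta_jI)\big)^iu$ for $0\le i\le q$ and $u\in\{w_j,g_j\}$, together with their products with $\hat A$.
4. Let $w_{j+1}$ minimize $\hat F$ over the unit vectors in their span.

Output $w_S$. Step 4 needs no communication.

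## 4. Theoretical Analysis

Let $\delta\in[0,\lambda]$ be a proposed lower bound on $\hat\lambda_1-\hat\lambda_2$. The choice $\delta=0$ is always valid. Define
$$\epsilon_0=\max\{\epsilon,\delta/\lambda\},\qquad \Lambda=L+\log(1/\epsilon_0).$$

**Theorem 1.** *Let $t\ge1$ be an integer and let $q=\lceil Ct\Lambda\sqrt{1+\sigma/h}\rceil$, with $C$ large enough. Algorithm 1 has cost*
$$O\Big(t\Lambda\sqrt{1+\sigma/h}\,\log\tfrac1\epsilon\Big)$$
*and uses $O\big(t\Lambda L^C(1+K^{1/4}\sqrt{\sigma/h})\log\frac1\epsilon\big)$ rounds. For every sample in $\mathcal E$ with $\nu(h)\le t$ and $\hat\lambda_1-\hat\lambda_2\ge\delta$, the output is $\epsilon$-accurate with probability at least $1-p/3$.*

It remains to find a wide window that contains few eigenvalues.

### 4.1. Eigenvalues near the Top

**Theorem 2.** *Under (1), for every integer $t\ge1$,*
$$\Pr\Big(\mathcal E\text{ holds and }\nu\Big(\frac{\sigma}{16\,rLt}\Big)>t\Big)\le\frac{10}{t}.$$

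The idea is that a fresh point has expected squared projection about $m\lambda$ on a cluster of $m$ top eigenvectors. For large $m$, swapping this point into the sample would raise a smoothed top eigenvalue on average. That is impossible, because the swap preserves the law of the sample.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Suppose that*
$$\mathbb E(u^\top x)^4\le\beta\lambda^2\ \text{ for all unit }u,\qquad N\ge C_1r^{7/3}L. \tag{2}$$
*Then $\mathbb E\big[\nu(\sigma r^{-2/3})\mathbf 1_{\mathcal E}\big]\le C\beta L^3$.*

Up to logarithms, $\sigma r^{-2/3}$ is the Tracy–Widom scale of a white Wishart matrix of dimension $r$.

### 4.2. Communication Complexity

In the main theorem, $\tilde O$ hides the factor $p^{-3/2}\Lambda L^C$. We put $\kappa=b/(\delta\sqrt N)$, with $\kappa=\infty$ if $\delta=0$.

**Theorem 4.** *Assume (1), and define $T$ in one of two ways.*

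*(a) For an arbitrary distribution, let $T=\min\{\kappa^{1/2}r^{-1/4},\,r^{1/2}\}$. Then $T\le\kappa^{1/3}$.*

*(b) If (2) holds with a known $\beta$, let $T=\min\{\kappa^{1/2}r^{-1/4},\,\beta r^{1/3}\}$. Then $T\le\beta^{3/7}\kappa^{2/7}$.*

*In either case, $h$ and $q$ can be chosen in advance so that Algorithm 1 has*
$$\text{cost }\ \tilde O(1+T)\log\tfrac1\epsilon\qquad\text{and}\qquad\tilde O(1+K^{1/4}T)\log\tfrac1\epsilon\ \text{ rounds}.$$
*The probability that $\hat\lambda_1-\hat\lambda_2\ge\delta$ and the output is not $\epsilon$-accurate is at most $p$.*

**Remark:** With $\delta=0$, the theorem makes no assumption on any eigengap, and the dependence on the accuracy is $\log^2(1/\epsilon)$. With $\delta>0$, $\Lambda$ stays bounded as $\epsilon\to0$, so the convergence is linear. In that case, Lemma 5 of Huang and Pan (2020) turns $\epsilon$-accuracy into $1-(w^\top v)^2\le2\epsilon\lambda/\delta$.

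## 5. Conclusion

For bounded i.i.d. data satisfying (1), the average communication needed for empirical PCA can be bounded without an eigengap by $\tilde O(\sqrt r)$ vectors per machine, and by $\tilde O(\beta r^{1/3})$ under (2). These bounds depend polynomially on $1/p$. They rely on i.i.d. sampling, since a randomly partitioned fixed dataset can have any spectrum. We prove no communication lower bound. We also leave open whether the exponents of Theorem 4(b) hold without (2).

## A. Standard Tools

**Matrix Bernstein** (Tropp, 2012). Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le a$ and $\|\sum_i\mathbb EY_i^2\|\le V$. Then
$$\Pr\Big(\big\|\textstyle\sum_iY_i\big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{2V+2au/3}\Big).$$

**Freedman's inequality.** The same bound holds with $d=1$ for a sum of martingale differences that are bounded by $a$ and whose conditional variances sum to at most $V$.

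**Chebyshev polynomials.** For $0<a<a'$ and $0<\tau\le\frac12$, there is a polynomial $\phi$ of degree $O(\sqrt{a'/a}\log(1/\tau))$ with $\phi(0)=1$ and $|\phi|\le\tau$ on $[a,a']$.

**Ostrowski's theorem.** Let $Y$ be symmetric and let $X$ be square with $aI\preceq XX^\top\preceq a'I$, where $a>0$. The $i$-th largest eigenvalue of $X^\top YX$ equals that of $Y$ times a number in $[a,a']$.

**Golden–Thompson inequality.** For symmetric $X$ and $Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

In all proofs we rescale the data so that $\lambda=1$ and $b=r$. By (1), we have $r\le N$ and $e^{-5L}\le N^{-5}$.

## B. Proofs for Sections 2 and 3 and Theorem 1

### B.1. Proof for Lemma 1

*Proof.* The matrix $B_m-A$ is a sum of $mn$ independent centered terms, for which we may take $a=V=r/(mn)$. For $u=\sigma\sqrt{K/m}\le1$, matrix Bernstein bounds the failure probability by
$$2d\exp\Big(-\frac{3mnu^2}{8r}\Big)=2de^{-6L}.$$
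A union bound over $m$ gives the first claim, since $2dK\le e^L$. We always have $\|\hat A-A\|\le r$. Hence $\mathbb E\|\hat A-A\|\le\sigma+re^{-5L}\le2\sigma$, and $\mathbb E\hat\lambda_1\le1+2\sigma\le2$. □

### B.2. Proof for Lemma 2

*Proof.* For $u\ge\sigma$, let $m(u)=\min\{K,\lceil4K\sigma^2/u^2\rceil\}$. Define $B(u)=B_{m(u)}$ if $u<2$, and $B(u)=0$ otherwise. On $\mathcal E$,
$$\|B(u)-\hat A\|\le u. \tag{3}$$
This is clear if $u\ge2$ or $m(u)=K$. In the remaining case $\sigma\le\sigma\sqrt{K/m(u)}\le u/2<1$, so both matrices are within $u/2$ of $A$.

Let $\bar s=\max\{s,2\sigma\sqrt K\}$ and $u_l=\min\{\bar s,\,2^{2^l-1}s\}$. Let $J$ be the first index with $u_J=\bar s$. Then $u_0=s$ and $2^J=O(L)$. Put
$$H_l=(\theta+3u_l)I-B(u_l).$$
By (3) and the hypothesis on $\theta$,
$$D(u_l)\preceq H_l\preceq4D(u_l). \tag{4}$$

We construct symmetric matrices $P_l$ with $\frac12H_l^{-1}\preceq P_l\preceq\frac32H_l^{-1}$. The matrix $B(\bar s)$ is $A_1$ or $0$, so the server can apply $P_J=H_J^{-1}$ by itself. If the hypotheses fail and $H_J$ is singular, it uses the pseudoinverse.

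Suppose $P_{l+1}$ has been constructed. We have $D(u_l)\preceq D(u_{l+1})\preceq(u_{l+1}/u_l)D(u_l)$. Together with (4), this places the spectrum of $P_{l+1}H_l$ in $[u_l/(8u_{l+1}),\,6]$. Take the Chebyshev polynomial $\phi$ for this interval with $\tau=\frac12$. Write $1-\phi(y)=y\psi(y)$, and set
$$P_l=\psi(P_{l+1}H_l)P_{l+1}.$$
This matrix is symmetric, and
$$H_l^{1/2}P_lH_l^{1/2}=I-\phi\big(H_l^{1/2}P_{l+1}H_l^{1/2}\big)$$
has spectrum in $[\frac12,\frac32]$. By (4), $P=P_0$ satisfies the claimed inequalities.

Applying $P_l$ takes at most $C\sqrt{u_{l+1}/u_l}$ products with each of $H_l$ and $P_{l+1}$. So, for $l<J$, applying $P_0$ takes at most
$$C^{l+1}\sqrt{u_{l+1}/s}\le C^{l+1}2^{2^l}$$
products with $H_l$. Each product needs at most one round and at most $2(m(u_l)-1)\le8Ks^2/u_l^2=32K\,4^{-2^l}$ vectors. The cost is therefore at most $32\sum_lC^{l+1}2^{-2^l}=O(1)$. The number of rounds is at most $JC^J\sqrt{\bar s/s}$, which is the stated bound because $2^J=O(L)$. □

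### B.3. Proof for Theorem 1

*Proof.* Each stage uses $O(q)$ products with $\hat A$ and with $P$. The cost and round bounds follow from Lemma 2 and $s_j\ge\max\{\sigma,h\}$.

We show by induction that $\hat\lambda_1-\theta_j\le\max\{e_j,\epsilon\}$. This holds for $j=0$, and for $j=S$ it gives $\epsilon$-accuracy. Fix a stage $j$, drop the index from $w,g,\theta,s$, and let $e=\hat\lambda_1-\theta$. The Rayleigh quotient never decreases, so we may assume $e>\max\{e_{j+1},\epsilon\}$. Then
$$e_j/2\le e\le e_j\le s\le2,\qquad \max\{e,\delta\}\ge\epsilon_0.$$
It suffices to show that the stage raises $\theta$ by at least $e/48$.

*The preconditioned spectrum.* Let $M=P^{1/2}(\hat A-\theta I)P^{1/2}$ have eigenvalues $\mu_1\ge\dots\ge\mu_d$, and let $\delta_i=\hat\lambda_1-\hat\lambda_i$. Lemma 2 and Ostrowski's theorem, with $X=D(s)^{1/2}P^{1/2}$, give
$$\mu_i=\xi_i\frac{e-\delta_i}{s+\delta_i},\qquad \xi_i\in[\tfrac18,\tfrac32].$$
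Thus $|\mu_i|\le\frac32$ and $\mu_1\ge e/(8s)$. Call $i$ *low* if $\mu_i<\mu_1/2$. Every low $i$ satisfies
$$\mu_1-\mu_i\ge\tfrac1{32}\min\big\{1,\ \max\{e,\delta_i\}/s\big\}. \tag{5}$$
If $\delta_i\le2e$, this follows from $\mu_1-\mu_i>\mu_1/2$. If $\delta_i>2e$, then $-\mu_i\ge\delta_i/(16(s+\delta_i))$, so $-\mu_i$ alone is at least the right side.

The right side of (5) is at least $\epsilon_0/64$ for every low $i$. For low $i>t$ we have $\delta_i\ge h$, so it is at least $a=1/(64(1+\sigma/h))$.

*The polynomial.* Put $p'=p/(300\log(4/\epsilon_0))$ and $\tau^2=\epsilon_0p'^3/(2^{11}d)$. Let $\phi$ be the Chebyshev polynomial for $[a,3]$ with tolerance $\tau(\epsilon_0/192)^t$, and define
$$\pi(\mu)=\phi(\mu_1-\mu)\prod_{i\le t,\ i\text{ low}}\frac{\mu-\mu_i}{\mu_1-\mu_i}.$$
Then $\deg\pi\le q$, $\pi(\mu_1)=1$, and $|\pi(\mu_i)|\le\tau$ for every low $i$.

For $u\in\{w,g\}$, let $a_i$ be the coordinates of $P^{-1/2}u$ in the eigenbasis of $M$, and let $y=\pi(M)P^{-1/2}u$. The vector $w^+=P^{1/2}y$ lies in the span searched in Step 4. Moreover,
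$$y^\top\big(M-\tfrac{\mu_1}4I\big)y\ge\tfrac34\mu_1a_1^2-\tau^2\sum_{i\text{ low}}\big(\tfrac{\mu_1}4-\mu_i\big)_+a_i^2. \tag{6}$$
We choose $u$ so that $a_1\ne0$ and the right side is nonnegative.

*Case $e\ge\delta/2$.* Here $e\ge\epsilon_0/2$, so $\mu_1\ge\epsilon_0/(16s)$. Take $u=g$. Since $\frac23sI\preceq P^{-1}\preceq32I$, with probability at least $1-2p'$ we have
$$a_1^2\ge\tfrac23sp'^2,\qquad\sum_ia_i^2\le32d/p'.$$
The right side of (6) is then at least $\epsilon_0p'^2/32-64d\tau^2/p'=0$. This case requires $e_j\ge\epsilon_0/2$, which holds in at most $49\log(4/\epsilon_0)$ stages. The total failure probability is therefore below $p/3$.

*Case $e<\delta/2$.* For every $i\ge2$ we have $\delta_i>2e$, and hence $-\mu_i\ge\epsilon_0/64$. Take $u=w$. The identity $w^\top(\hat A-\theta I)w=0$ gives
$$\sum_{i\ge2}|\mu_i|a_i^2=\mu_1a_1^2,$$
so $a_1\neq0$. Since $\mu_1/4-\mu_i\le25|\mu_i|/\epsilon_0$, the right side of (6) is at least $(\frac34-25\tau^2/\epsilon_0)\mu_1a_1^2\ge0$.

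In both cases $w^+\ne0$, and
$$w^{+\top}(\hat A-\theta I)w^+\ge\frac{\mu_1}4\,w^{+\top}P^{-1}w^+\ge\frac e{32s}\cdot\frac{2s}3\|w^+\|^2=\frac e{48}\|w^+\|^2.$$
□

## C. Proofs for Sections 4.1 and 4.2

### C.1. Proof for Theorem 2

*Proof.* Let $\eta=1/(N\sigma)=\sigma/(16rL)$. For symmetric $X$, define
$$\Psi(X)=\max_{\rho\succeq0,\ \operatorname{tr}\rho=1}\Big\{\operatorname{tr}(\rho X)-\frac\eta2\|\rho\|_F^2\Big\}.$$
Choose $\zeta$ with $\operatorname{tr}(\hat A-\zeta I)_+=\eta$, and put $\rho=(\hat A-\zeta I)_+/\eta$. Let $\Pi$ be the projector onto the range of $\rho$, and let $m$ be its rank. The gradient $\hat A-\eta\rho$ is at most $\zeta I$ and equals $\zeta I$ on the range of $\Pi$. Hence $\rho$ attains $\Psi(\hat A)$. Also,
$$\eta/m\le\hat\lambda_1-\zeta\le\eta,\qquad\text{so}\qquad\nu(\eta/m)\le m. \tag{7}$$

Draw a fresh point $x$. Let $y=\Pi x/\|\Pi x\|$, or any unit vector in the range of $\Pi$ if $\Pi x=0$. Consider the feasible matrix
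$$\rho'=(1-\sigma)\rho+\sigma yy^\top.$$
The difference $\rho'-\rho$ has trace zero and is supported on the range of $\Pi$, so it is orthogonal to the gradient. Therefore
$$\operatorname{tr}(\rho'\hat A)-\frac\eta2\|\rho'\|_F^2=\Psi(\hat A)-\frac{\eta\sigma^2}2\|yy^\top-\rho\|_F^2\ge\Psi(\hat A)-\frac\sigma N.$$

Let $\hat A^{(i)}=\hat A+(xx^\top-x_ix_i^\top)/N$. Use the same $\rho'$ in each $\Psi(\hat A^{(i)})$ and average over $i$:
$$\frac1N\sum_i\Psi(\hat A^{(i)})\ge\Psi(\hat A)-\frac\sigma N+\frac1N\operatorname{tr}\big(\rho'(xx^\top-\hat A)\big).$$
Each $\hat A^{(i)}$ has the law of $\hat A$, so the $\Psi$ terms cancel in expectation. Since $(y^\top x)^2=\|\Pi x\|^2$ and $x$ is independent of $\hat A$, we obtain
$$\sigma\ge(1-\sigma)\,\mathbb E\operatorname{tr}\big(\rho(A-\hat A)\big)+\sigma\,\mathbb E\big[\operatorname{tr}(\Pi A)-\hat\lambda_1\big].$$
By Lemma 1, the first term on the right is at least $-2\sigma$, and $\mathbb E\hat\lambda_1\le2$. Hence $\mathbb E\operatorname{tr}(\Pi A)\le5$.

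On $\mathcal E$, (7) gives
$$\operatorname{tr}(\Pi A)\ge m(\zeta-\sigma)\ge m(1-2\sigma-\eta)\ge m/2.$$
Thus $\mathbb E[m\mathbf 1_{\mathcal E}]\le10$, and $\Pr(\mathcal E,\ m>t)\le10/t$. When $m\le t$, (7) gives $\nu(\eta/t)\le t$. □

### C.2. Proof for Theorem 3

We study a resolvent just above the top eigenvalue. We first show that resampling a small fraction of the data changes it only a little. We then show that a large resolvent could not be this stable.

*Proof.* Necessarily $\beta\ge1$. We may assume $\beta\le r$, since $\mathbb E(u^\top x)^4\le r$ always holds. Let $c$ be a small absolute constant, on which the constants $C$ below do not depend. Set
$$C_1=c^{-2},\qquad h=\sigma r^{-2/3},\qquad f=c\,r^{-1/3}/\beta.$$
Since $Nh^2=16Lr^{-1/3}$, condition (2) gives
$$f^2\sigma\le ch,\qquad \frac{f\beta L}N=\frac{ch^2}{16},\qquad\frac{rL}N\le ch,\qquad r\le h^{-2}. \tag{8}$$

Let $\Phi(X)=h+h\log\operatorname{tr}e^{X/h}$. This function is monotone and 1-Lipschitz in the spectral norm. Define
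$$z=\Phi(\hat A),\qquad H=zI-\hat A,\qquad G=H^{-1},\qquad W=GA^{1/2},\qquad Q=\mathbb E\|W\|_F^2.$$
We have $h\le z-\hat\lambda_1\le hL$. In particular, $H\succeq hI$ and $\|W\|_F^2\le r/h^2$.

On $\mathcal E$, a unit eigenvector $v_i$ counted by $\nu(h)$ has $v_i^\top Av_i\ge1-2\sigma-h\ge\frac12$ and $z-\hat\lambda_i\le2hL$. Therefore
$$\|W\|_F^2=\sum_i\frac{v_i^\top Av_i}{(z-\hat\lambda_i)^2}\ge\frac{\nu(h)\mathbf 1_{\mathcal E}}{8h^2L^2}.$$
It thus suffices to prove $Q\le C\beta L/h^2$. We may assume $Q\ge160/h^2$.

**Notation.** Write $\omega=(x_1,\dots,x_N)$. Let $R$ contain each index independently with probability $f$, and obtain $\omega'$ by redrawing the points indexed by $R$. Primed quantities are evaluated at $\omega'$.

On matrix-valued functions of $\omega$, use the inner product $\langle U_1,U_2\rangle=\mathbb E\operatorname{tr}(U_1^\top U_2)$, with norm $\|\cdot\|_{\mathcal H}$. Let $E_i$ integrate out $x_i$, and let $\Delta_i=\mathrm{Id}-E_i$. These are commuting orthogonal projections. The noise operator $\mathcal TU=\mathbb E[U'\mid\omega]$ equals
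$$\mathcal T=\prod_i\big(E_i+(1-f)\Delta_i\big).$$
Put $V=\mathcal TW$. On the eigenspace where $\sum_i\Delta_i$ equals $k$, the operator $\mathcal T$ equals $(1-f)^k$. Since $k(1-f)^{2k}\le1/f$,
$$\sum_i\|\Delta_iV\|_{\mathcal H}^2\le Q/f. \tag{9}$$

**Step 1: the shift $z$ is stable.** Let $\rho_X=e^{X/h}/\operatorname{tr}e^{X/h}$. By (8), $\|x\|^2\le Nh$, so $e^{xx^\top/(Nh)}\preceq I+2xx^\top/(Nh)$. The Golden–Thompson inequality gives
$$0\le\Phi(X+xx^\top/N)-\Phi(X)\le2x^\top\rho_Xx/N. \tag{10}$$
For fixed $X$, the variable $x^\top\rho_Xx$ is at most $r$ and has mean at most $1$. By (2) and Jensen's inequality, its second moment is at most $\beta$.

Condition on $R$ and on the points outside $R$. Then $z$ and $z'$ have the same law. Apply (10) with $X=\hat A-x_ix_i^\top/N$, which does not depend on $x_i$. It shows that the Doob martingale of $z$ over $i\in R$ has differences bounded by $2r/N$ and conditional variances at most $4\beta/N^2$.

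By Bernstein's inequality, $|R|\le2fN+CL\le N/2$ except with probability $e^{-5L}$. Apply Freedman's inequality to $z$ and to $z'$, and use (8). Except with probability $5e^{-5L}$,
$$|z-z'|\le C\Big(\frac{\sqrt{(fN+L)\beta L}}N+\frac{rL}N\Big)\le C\sqrt c\,h. \tag{11}$$

**Step 2: the resolvent is stable.** Write $Z=\hat A-A=\sum_iY_i$, where $Y_i=(x_ix_i^\top-A)/N$. The function $HW=A^{1/2}$ is constant, so $\mathcal T(HW)=HW$. This gives
$$H(V-W)=zV-\mathcal T(zW)+\mathcal T(ZW)-ZV.$$
Moreover, $\langle W,H(V-W)\rangle=\langle A^{1/2},V-W\rangle=0$, because $\mathbb EV=\mathbb EW$. Using $H\succeq hI$, we get
$$h\|V-W\|_{\mathcal H}^2\le\langle V,H(V-W)\rangle=\mathbb E\big[(z-z')\operatorname{tr}(V^\top W')\big]+\langle V,\mathcal T(ZW)-ZV\rangle. \tag{12}$$

We always have $|z-z'|\le r$, $\|Z\|\le r$ and $\|V\|_F^2\le r/h^2$. An event of probability $O(e^{-5L})$ therefore contributes at most $Cr^2h^{-2}N^{-5}\le CchQ$ to the first term on the right of (12), and likewise to $\langle V,ZV\rangle$. By (11) and the Cauchy–Schwarz inequality, the first term is at most $C\sqrt c\,hQ$.

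For the second term, regard left multiplication by $Y_i$ as a self-adjoint operator. It commutes with $E_j$ for $j\ne i$, and $E_iY_iE_i=0$. Hence
$$\mathcal TY_i\mathcal T^{-1}-Y_i=\frac f{1-f}E_iY_i\Delta_i-f\Delta_iY_iE_i.$$
The two operators $E_iY_i\Delta_i$ and $\Delta_iY_iE_i$ are adjoint, so the terms of first order in $f$ cancel in the quadratic form:
$$\langle V,\mathcal T(Y_iW)-Y_iV\rangle=\frac{f^2}{1-f}\langle E_iV,Y_i\Delta_iV\rangle=\frac{f^2}{2(1-f)}\Big(\langle V,Y_iV\rangle-\langle\Delta_iV,Y_i\Delta_iV\rangle\Big).$$
Sum over $i$, and use $Y_i\succeq-I/N$ and (9). Since $\|Z\|\le\sigma$ on $\mathcal E$, (8) gives
$$\langle V,\mathcal T(ZW)-ZV\rangle\le f^2|\langle V,ZV\rangle|+\frac{fQ}N\le CchQ.$$
For $c$ small enough, (12) now yields
$$\|V-W\|_{\mathcal H}^2\le Q/8. \tag{13}$$

**Step 3: single points have large influence.** Let $M=\mathcal TG$, so that $V=MA^{1/2}$. Draw a fresh point $x$, and let the superscript $(i)$ indicate that the $i$-th point is replaced by $x$. The replacement has no effect if that point is then redrawn. Hence
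$$M^{(i)}-M=\mathbb E\big[\mathbf 1\{i\notin R\}\,(G'^{(i)}-G')\ \big|\ \omega,x\big].$$

For positive definite $X$ and $Y$, we have $Y^{-1}-X^{-1}\succeq X^{-1}(X-Y)X^{-1}$. Indeed, the difference of the two sides is $(Y^{-1}-X^{-1})Y(Y^{-1}-X^{-1})$. Monotonicity of $\Phi$ and (10) also give $z'^{(i)}-z'\le2x^\top\rho_{\hat A'}x/N$. Together, these imply
$$G'^{(i)}-G'\succeq\frac1NG'\Big(xx^\top-x_i'x_i'^\top-2(x^\top\rho_{\hat A'}x)I\Big)G'.$$

Let $u$ be a unit vector in the direction of $A^{1/2}Mx$, and let $y=A^{1/2}u$. Then $\|y\|\le1$, and $y$ depends only on $(\omega,x)$. Summing over $i\notin R$ gives
$$\sum_{i\notin R}y^\top(G'^{(i)}-G')y\ge\frac{N-|R|}N(y^\top G'x)^2-\frac{\hat\lambda_1'+2x^\top\rho_{\hat A'}x}{h^2}.$$
The last fraction has expectation at most $4/h^2$. Also, $(y^\top G'x)^2\le r/h^2$ and $\Pr(|R|>N/2)\le e^{-5L}$. Take expectations and apply Jensen's inequality conditionally on $(\omega,x)$:
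$$\sum_i\mathbb E\,y^\top(M^{(i)}-M)y\ge\frac12\mathbb E(y^\top Mx)^2-\frac5{h^2}=\frac12\|A^{1/2}V\|_{\mathcal H}^2-\frac5{h^2}.$$
The equality uses $y^\top Mx=\|A^{1/2}Mx\|$ and $\mathbb E\,xx^\top=A$.

On the other hand, $y^\top(M^{(i)}-M)y\le\|V^{(i)}-V\|_F$, and $\mathbb E\|V^{(i)}-V\|_F^2=2\|\Delta_iV\|_{\mathcal H}^2$. By the Cauchy–Schwarz inequality and (9),
$$\frac12\|A^{1/2}V\|_{\mathcal H}^2\le\frac5{h^2}+\sqrt{\frac{2NQ}f}. \tag{14}$$

**Step 4: combining the estimates.** On $\mathcal E$, we have $A=zI-H-Z\succeq\frac34I-H$. In addition, $\operatorname{tr}(W^\top HW)=\operatorname{tr}(W^\top A^{1/2})\le\sqrt r\,\|W\|_F$. Since $r\le h^{-2}\le Q/160$,
$$\|A^{1/2}W\|_{\mathcal H}^2\ge\tfrac34Q-rh^{-2}e^{-5L}-\sqrt{rQ}\ge Q/2.$$
By (13), it follows that $\|A^{1/2}V\|_{\mathcal H}\ge\sqrt{Q/2}-\sqrt{Q/8}=\sqrt{Q/8}$.

Insert this in (14) and use $5/h^2\le Q/32$. We get $Q/32\le\sqrt{2NQ/f}$. By (8),
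$$Q\le\frac{2^{11}N}f=\frac{2^{15}\beta L}{c\,h^2}.$$
Since $c$ is an absolute constant, this is the required bound. □

### C.3. Proof for Theorem 4

*Proof.* We apply Theorem 1 with one of three choices of $(t,h)$.

1. If $\delta>0$, take $t=1$ and $h=\delta$. Then $\nu(h)\le1$ whenever $\hat\lambda_1-\hat\lambda_2\ge\delta$, and $t\sqrt{\sigma/h}=2L^{1/4}\kappa^{1/2}r^{-1/4}$.
2. Take $t=\lceil30/p\rceil$ and $h=\sigma/(16rLt)$. Theorem 2 gives $\Pr(\mathcal E,\ \nu(h)>t)\le p/3$, and $t\sqrt{\sigma/h}=O(p^{-3/2}\sqrt{rL})$.
3. Under (2), take $t=\lceil C\beta L^3/p\rceil$ and $h=\sigma r^{-2/3}$. Theorem 3 and Markov's inequality give $\Pr(\mathcal E,\ \nu(h)>t)\le p/3$, and $t\sqrt{\sigma/h}=O(\beta L^3r^{1/3}/p)$.

Use the choice that corresponds to the smaller term in $T$. Theorem 1 then gives the cost and round bounds. Failure requires $\mathcal E^c$, an eigenvalue count above $t$, or a bad Gaussian draw. Each contributes probability at most $p/3$.

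Finally, let $X=\kappa^{1/2}r^{-1/4}$. A minimum is at most any weighted geometric mean, so
$$\min\{X,r^{1/2}\}\le X^{2/3}r^{1/6}=\kappa^{1/3},\qquad\min\{X,\beta r^{1/3}\}\le X^{4/7}\beta^{3/7}r^{1/7}=\beta^{3/7}\kappa^{2/7}.$$
□
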